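# How Far Optimal-Transport Counterfactuals Can Decorrelate Every Predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transport-based counterfactual models replace an unknown causal model by optimal transport plans between protected groups. We ask how restrictive the resulting fairness criterion can be. We measure this by the largest correlation that any predictor achieves between an individual and a random counterfactual counterpart. It equals one for invertible causal models with an exogenous attribute, and zero for independent couplings.

We consider $k$ equally likely groups with atomless laws on $\mathbb R^d$, whose quadratic optimal plans are unique and deterministic. For $k\ge3$ and $d\ge k-2$, the smallest possible value of this correlation is exactly $2\sqrt{k-2}/(k-1)$. It is attained by laws on Cantor sets whose optimal transport maps encode a tower of Ramanujan graphs. The correlation can be smaller than one if and only if $k\ge4$ and $d\ge2$, and the same threshold holds for laws with densities. Its infimum tends to zero if and only if both $k$ and $d$ tend to infinity, and we give polynomial bounds in both directions. These results yield sharp lower bounds for penalized fair regression that hold for every class of predictors.

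**Keywords:** Counterfactuals, Optimal transport, Fairness, Spectral gap, Ramanujan graphs

## 1 Introduction

A predictor is *counterfactually fair* if its output would not change had the individual belonged to another protected group [16]. Checking this requires a causal model, which is rarely known. Building on [6], De Lara, González-Sanz, Asher, Risser and Loubes [8] proposed to pair individuals through couplings of the observed group distributions. They learn predictors by penalizing the differences between paired outputs.

Many couplings are possible. The authors of [8] dismiss the independent coupling because it leaves no correlation between an individual and their counterpart. They recommend quadratic optimal transport, and prove that it recovers the counterfactuals of a class of causal models that includes the linear additive ones. Outside this class, one may still hope that optimal transport behaves more like a causal model than like the independent coupling. It is deterministic and monotone, and between two groups it carries any score over without loss.

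We determine how far this hope can fail. With more than two groups, a predictor must agree with itself along all the pairwise maps at once. With three groups, some nonconstant predictors still do so up to an arbitrarily small relative error. From four groups on, the optimal transport maps can form an expander. Every predictor then pays a fairness penalty proportional to its variance, and allowing approximate fairness does not help. With many groups and many features, the best achievable correlation can be almost as small as under the independent coupling.

### 1.1 Outline of contributions

1. Section 2 collects the facts we use on optimal transport and on graphs. Section 3 defines the *maximal counterfactual correlation* $\rho(\Pi)$ of a model $\Pi$. It also defines its infimum $\rho_{k,d}$ over the optimal-transport models of $k$ equally likely groups in $\mathbb R^d$, with atomless laws and unique deterministic plans.
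2. Section 4 contains the main results. Theorem 1 gives the exact value
$$\rho_{k,d}=\frac{2\sqrt{k-2}}{k-1}\qquad(k\ge3,\ d\ge k-2).$$
Theorem 2 gives examples with densities and $\rho(\Pi)<1$ for all $k\ge4$ and $d\ge2$. Theorem 3 shows that low dimension limits the phenomenon: $\rho_{k,d}\ge c\,d^{-3}\log^{-2}(2d)$ for every $k$.
3. Section 5 deduces lower bounds for the learning problem of [8].

Two questions remain open: the exact constant for laws with densities, and the exact exponent of $d$ when $k$ is much larger than $d$.

### 1.2 Related work

Counterfactual maps of invertible causal models are path independent, while pairwise optimal transport maps in general are not. This is discussed by Dance and Bloem-Reddy [7] and by De Lara and Ganassali [9]. Abdelgalil and Georgiou [1] study the resulting holonomy for Gaussian laws. They also observe that a triangle of two-point measures can exchange the two points, which is the simplest case of our Lemma 2. In [2] they factor the diffeomorphisms isotopic to the identity into finitely many optimal transport maps.

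These results do not bound the correlation studied here. For nondegenerate Gaussian groups, for instance, path independence can fail while the Mahalanobis norm remains an exactly fair predictor. Our problem requires control of all predictors, with a fixed number of groups.

Nilforoshan et al. [19] show that exact path-specific fairness can force constant policies in causal models with random counterfactuals. Our counterfactuals are deterministic, and our bounds concern approximate fairness. Generali Lince et al. [12] use optimal transport to post-process scalar predictions given a latent variable, which is a different criterion.

Several tools are borrowed.

- The lower bound in Proposition 1 is the classical argument of Kesten [15] and Alon–Boppana [20]; see [3] for measure-preserving graphs.
- Building expanders by repeated 2-lifts is due to Bilu and Linial [5], and the optimal lifts are due to Marcus, Spielman and Srivastava [17]. Our contribution is to realize these lifts by optimal transport.
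- Theorem 2 uses the expander of Margulis [18] and Gabber–Galil [11], together with an elementary case of Ballantine's factorization [4].
- Theorem 3 is analogous in spirit to Forster's bound for sign matrices of low rank [10]. Its proof uses Huber's joint location and scale equations [14].

## 2 Transport maps and graph lifts

This section states the published results needed in the proofs.

### 2.1 Optimal transport

Let $\mu,\nu$ be laws on $\mathbb R^d$ with finite second moments. A coupling is *optimal* if it minimizes $\int|x-y|^2$, or equivalently maximizes $\int\langle x,y\rangle$. We use the following standard facts [23].

- Optimality is preserved when either marginal is translated or dilated by a positive factor. A restriction of an optimal plan is optimal between its own marginals.
- The support of an optimal plan is cyclically monotone. That is, for points $(x_i,y_i)$ of the support, no permutation of the $y_i$ increases $\sum_i\langle x_i,y_i\rangle$.
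- If $\mu$ and $\nu$ have densities, the optimal plan is unique and is induced by an almost everywhere invertible map, whose inverse is also optimal. Any gradient of a convex function that pushes $\mu$ to $\nu$ is this map.

### 2.2 Lifts and expanders

A *lift* of the complete graph $K_k$ is a finite graph whose vertices form classes $V_1,\dots,V_k$ of equal size, and whose edges consist of one perfect matching between each two classes.

A *signing* of a graph $G$ assigns $\sigma(vw)\in\{\pm1\}$ to each edge. It defines the *2-lift* $G^\sigma$, with vertices $(v,a)$ for $a=\pm1$, and an edge from $(v,a)$ to $(w,\sigma(vw)a)$ for each edge $vw$. Every two-sheeted covering of $G$ has this form. The adjacency spectrum of $G^\sigma$ is the union of the spectra of $G$ and of the signed adjacency matrix [5].

**Fact 1** ([17]). *Every finite $D$-regular graph with $D\ge3$ has a signing whose signed adjacency matrix has largest eigenvalue at most $2\sqrt{D-1}$.*

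**Fact 2** ([15]). *For $D\ge2$, the number of closed walks of length $j$ at a vertex of the $D$-regular tree is $\int t^j\,d\nu_D(t)$, where $\nu_D$ is a probability measure with support $[-2\sqrt{D-1},2\sqrt{D-1}]$.*

For $i\ne j$, let $E_{ij}$ be the map of $[0,1)^d$ that replaces $x_i$ by $x_i+x_j$ modulo one.

**Fact 3** ([11, 18]). *There is a constant $C$ such that, for $d\ge2$ and $f\in L^2([0,1)^d)$,*
$$\Big\|f-\int f\Big\|^2\le C\sum_{i\ne j}\|f-f\circ E_{ij}\|^2 .$$

The cited inequality is the case $d=2$. Applied in the coordinates $(i,j)$, it controls the Fourier modes $n$ with $(n_i,n_j)\neq0$. Summing over the pairs gives the general case.

## 3 Counterfactual correlation

### 3.1 Problem setup

The protected attribute $S$ is uniform on $\{1,\dots,k\}$ with $k\ge2$. The features $X\in\mathbb R^d$ have law $\mu_s$ given $S=s$.

As in [8], a *transport-based counterfactual model* $\Pi$ consists of couplings $\pi_{\langle s'|s\rangle}$ of $\mu_s$ and $\mu_{s'}$. The coupling is the identity when $s=s'$, and it is transposed when $s$ and $s'$ are exchanged. The model is *deterministic* if the couplings are induced by maps $T_{\langle s'|s\rangle}$. In that case $T_{\langle s|s'\rangle}=T_{\langle s'|s\rangle}^{-1}$ almost everywhere.

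**Definition 1.** A family $(\mu_s)$ is *admissible* if its laws are atomless with finite second moments, and if the optimal plan from each $\mu_s$ to each $\mu_{s'}$ is unique and induced by a map. These plans form its *optimal-transport model*.

Every family with densities and finite second moments is admissible.

### 3.2 Definition

A *predictor* is a function $h$ such that $h_s:=h(\cdot,s)\in L^2(\mu_s)$ for all $s$. Its mean and variance are those of $h(X,S)$. Draw $(S,S')$ uniformly among ordered pairs of distinct groups, and then draw $(X,X')$ from $\pi_{\langle S'|S\rangle}$.

**Definition 2.** For a predictor with positive variance, let $\operatorname{Corr}_\Pi(h)$ be the correlation between $h(X,S)$ and $h(X',S')$. The *maximal counterfactual correlation* of $\Pi$ is
$$\rho(\Pi):=\sup_h\operatorname{Corr}_\Pi(h).$$
We write $\rho_{k,d}$ for its infimum over the optimal-transport models of admissible families of $k$ laws on $\mathbb R^d$.

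This quantity governs the fairness penalty of [8]. Expanding the square gives
$$\mathcal P_\Pi(h):=\frac1k\sum_{s\ne s'}\int|h_s(x)-h_{s'}(x')|^2\,d\pi_{\langle s'|s\rangle}
=2(k-1)\big(1-\operatorname{Corr}_\Pi(h)\big)\operatorname{Var}(h).\tag{1}$$

### 3.3 Examples

Suppose that the laws are atomless.

- For independent couplings, $\rho(\Pi)=0$.
- Consider a causal model that is acyclic, relatively exogenous and invertible, which are Assumptions (A), (RE) and (I) of [8]. Then $X=f_S(U)$, where $U$ is independent of $S$ and each $f_s$ is injective. Any function of $f_s^{-1}(x)$ is exactly fair, so the structural model has $\rho=1$.
- If $k=2$ and $\Pi$ is deterministic, the choice $h_2=h_1\circ T_{\langle1|2\rangle}$ gives $\rho(\Pi)=1$.
- If $d=1$, optimal transport preserves $h_s(x)=\mu_s((-\infty,x])$, so $\rho_{k,1}=1$.

## 4 Theoretical results

### 4.1 The exact worst case

Determinism alone forces some correlation. The argument is classical and short, so we give it here. All other proofs are in the appendices.

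**Proposition 1.** *If $k\ge3$, every deterministic model with atomless marginals satisfies $\rho(\Pi)\ge2\sqrt{k-2}/(k-1)$.*

*Proof.* Let $m$ be the law of $(X,S)$ and set $D=k-1$. The operator
$$(Ah)(x,s):=\sum_{s'\ne s}h\big(T_{\langle s'|s\rangle}(x),s'\big)\tag{2}$$
is self-adjoint on $L^2(m)$, with $\|A\|=D$ and $A1=D$. The top of its spectrum on centered functions is $D\rho(\Pi)$.

The power $A^j$ is a sum over walks of length $j$ in $K_k$. If a walk can be erased by deleting backtracks, the corresponding composition of maps is the identity. Such walks correspond to closed walks in the $D$-regular tree. Fact 2 therefore gives $\langle A^j1_B,1_B\rangle\ge m(B)\int t^j\,d\nu_D$ for every measurable set $B$. Since $A+D$ is positive semidefinite,
$$m(B)\int(t+D)^n\,d\nu_D\le\langle(A+D)^n1_B,1_B\rangle\le(2D)^nm(B)^2+\big(D\rho(\Pi)+D\big)^nm(B).$$
Divide by $m(B)$ and let $m(B)\to0$, which is possible because $m$ is atomless. Taking $n$-th roots and letting $n\to\infty$ yields $D\rho(\Pi)\ge2\sqrt{D-1}$. ∎

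This bound makes no use of optimality. Our first theorem shows that optimality adds nothing to it once the dimension is at least $k-2$.

**Theorem 1.** *Let $k\ge3$ and $d\ge k-2$. Then*
$$\rho_{k,d}=\frac{2\sqrt{k-2}}{k-1}.$$
*The infimum is attained by an admissible family of compactly supported laws whose optimal transport maps are homeomorphisms between the supports.*

In particular, the problem is solved for four groups in every dimension: $\rho_{4,1}=1$, and $\rho_{4,d}=2\sqrt2/3$ for $d\ge2$.

The construction repeatedly splits each point of a finite configuration into two nearby points. Between two split points, optimal transport either keeps or exchanges the halves, according to the sign of the inner product of the splitting directions. We show that, after a first explicit step, directions in $\mathbb R^{k-2}$ can produce any prescribed signs. Fact 1 then tells us which signs to prescribe.

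### 4.2 The case of densities

For $k\ge4$, the extremal laws of Theorem 1 are singular. The phenomenon itself does not depend on this.

**Theorem 2.** *For each $d\ge2$ there is $c_d>0$ with the following property. For every $k\ge4$ there are $k$ laws on $\mathbb R^d$, each uniform on a finite union of full-dimensional polytopes, whose optimal-transport model satisfies $\rho(\Pi)\le1-c_d$.*

Proposition 1 gives $\rho(\Pi)=1$ when $k=3$. Together with the examples of Section 3.3, this determines the threshold.

**Corollary 1.** *An admissible family with $\rho(\Pi)<1$ exists if and only if $k\ge4$ and $d\ge2$. The same is true among admissible families with densities.*

### 4.3 The role of the dimension

The value in Theorem 1 tends to zero as $k$ grows. In fixed dimension this cannot happen, however many groups there are.

**Theorem 3.** *There is a universal constant $c>0$ such that, for all $k\ge2$ and $d\ge1$,*
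$$c\,\max\Big\{\frac1{\sqrt k},\ \frac1{d^3\log^2(2d)}\Big\}\ \le\ \rho_{k,d}\ \le\ 6\max\Big\{\frac1{\sqrt k},\ \frac1{\sqrt d}\Big\}.$$

Thus $\rho_{k,d}\to0$ exactly when $\min(k,d)\to\infty$. Moreover, the value in Theorem 1 cannot be reached unless $d\ge k^{1/6-o(1)}$, so a dimension polynomial in $k$ is necessary there.

The lower bound needs no uniform control of tails or scales. We clip the features of each group at a suitable radius. If little mass is clipped, optimality forces the clipped features to be correlated. Otherwise, monotonicity forces outliers to be paired with outliers often enough, and a function of the norm is correlated.

## 5 Application to counterfactually fair learning

### 5.1 Learning problem

Let $Y$ be a square-integrable target and let $\lambda>0$. With the squared loss, the expected risk of [8], adapted from [21], is
$$\mathcal R_\Pi(h):=\mathbb E\big[(h(X,S)-Y)^2\big]+\lambda\,\mathcal P_\Pi(h).$$
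The best constant predictor has risk $\operatorname{Var}(Y)$. Set $\gamma(\Pi):=2(k-1)(1-\rho(\Pi))$.

**Proposition 2.** *Let $\Pi$ be the optimal-transport model of an admissible family.*

1. *With infima over all targets of positive variance and all predictors,*
$$\inf_Y\ \inf_h\ \frac{\mathcal R_\Pi(h)}{\operatorname{Var}(Y)}=\frac{\lambda\gamma(\Pi)}{1+\lambda\gamma(\Pi)}.$$
2. *Every $\{0,1\}$-valued predictor with acceptance rate $p$ satisfies*
$$\mathbb P\big(h(X,S)\ne h(X',S')\big)\ge2(1-\rho(\Pi))\,p(1-p).$$
3. *Some causal model satisfying (A), (RE) and (I) generates the same factual laws, and admits a bounded nonconstant target that a causally fair predictor recovers exactly.*

For $k\ge3$ and $d\ge k-2$, Theorem 1 shows that the largest possible value of $\gamma(\Pi)$ is $2(\sqrt{k-2}-1)^2$.

### 5.2 Discussion

Take a family with $\rho(\Pi)<1$ and the target of item 3. The causal version of the learning problem has minimal risk zero. In the optimal-transport version, no predictor improves on the best constant by more than a fraction $1/(1+\lambda\gamma(\Pi))$ of its risk. This is a statement about the population risk, so more data or a richer class of predictors cannot change it.

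Likewise, in the models of Theorem 1, every balanced classifier changes its decision on a fraction at least $\frac12-\frac{\sqrt{k-2}}{k-1}$ of the counterfactual pairs. For large $k$, this is close to the rate of a fair coin.

These are worst-case statements. Our examples consist of well-separated clusters, and we do not claim that they describe typical data.

## 6 Conclusion

For atomless laws with unique deterministic optimal plans, we determined when optimal-transport counterfactuals can rule out all nearly fair, nonconstant predictors. This requires four groups and two features, and these suffice even with densities. In dimension at least $k-2$, the worst optimal-transport model is exactly as restrictive as the worst deterministic model. Any improvement on that bound must therefore use low dimension or further assumptions on the data.

We do not know whether laws with densities can approach the constant of Theorem 1 when $k\ge4$, nor which exponent between $1/2$ and $3$ is correct in Theorem 3.

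## Appendix A. Proofs of Section 4

### A.1 Realizing lifts by optimal transport

A *realization* of a lift $G$ of $K_k$ assigns a point $x_v\in\mathbb R^d$ to each vertex, subject to the following condition. For all $s\ne s'$, the matching of $G$ is the unique maximizer of $\sum_{v\in V_s}\langle x_v,x_{\tau(v)}\rangle$ over bijections $\tau:V_s\to V_{s'}$. The points of a class are then distinct. Any $k$ points realize $K_k$.

**Lemma 1.** *Given a realization of $G$, the following holds for all small enough $r>0$. Let $\nu_v$ be probability measures on the closed balls $B(x_v,r)$, and let $\mu_s$ be the average of the $\nu_v$ over $V_s$. Then every optimal plan from $\mu_s$ to $\mu_{s'}$ is an average, over the edges $vw$ between $V_s$ and $V_{s'}$, of optimal plans from $\nu_v$ to $\nu_w$.*

*Proof.* Take $r$ so small that the balls of each class are disjoint, and that the finitely many strict inequalities defining a realization persist when each point moves within its ball.

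The masses that an optimal plan gives to pairs of balls form a multiple of a doubly stochastic matrix. Suppose that this matrix is not supported on the matching of $G$. By Birkhoff's theorem, its support contains a different bijection $\tau$. For each $v\in V_s$, choose a point of the support of the plan in $B(x_v,r)\times B(x_{\tau(v)},r)$. Re-pairing these points along $G$ strictly increases the sum of inner products, which contradicts cyclical monotonicity.

The plan therefore splits along the edges of $G$, and each piece is optimal by restriction. ∎

We say that vectors $(\theta_v)$ *represent* a signing $\sigma$ if $\sigma(vw)\langle\theta_v,\theta_w\rangle>0$ on every edge.

**Lemma 2.** *Suppose that $(x_v)$ realizes $G$ and that $(\theta_v)$ represents $\sigma$, both in $\mathbb R^d$. Then the points $x_{(v,a)}=x_v+a\varepsilon\theta_v$ realize $G^\sigma$ for all small $\varepsilon>0$.*

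*Proof.* Apply Lemma 1 with $\nu_v$ uniform on $\{x_v\pm\varepsilon\theta_v\}$. The unique optimal plan from $\nu_v$ to $\nu_w$ preserves the sign $a$ if $\langle\theta_v,\theta_w\rangle>0$, and reverses it if $\langle\theta_v,\theta_w\rangle<0$. ∎

Not every signing of $K_4$ can be represented in the plane, since four planar vectors cannot be pairwise obtuse. The following condition removes this obstruction.

**Condition (C).** *The lift has no triangle with vertices in $V_1,V_3,V_4$, and no 4-cycle visiting $V_1,V_3,V_2,V_4$ in this order.*

Condition (C) passes to 2-lifts, because a forbidden cycle projects to a forbidden cycle. A 2-lift of $K_k$ satisfies (C) when the products of the signs along the cycles $134$ and $1324$ are both negative.

**Lemma 3.** *Let $\sigma$ be a signing of a lift $G$ of $K_k$, with $k\ge4$.*

1. *If $G$ satisfies (C), the restriction of $\sigma$ to $V_1\cup\dots\cup V_4$ can be represented in $\mathbb R^2$.*
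2. *If this restriction can be represented in $\mathbb R^2$, then $\sigma$ can be represented in $\mathbb R^{k-2}$.*

*Proof.* **• Item 1.** The subgraph induced on $V_1\cup V_3\cup V_4$ is 2-regular; call its components *triangular cycles*. The edges between $V_1\cup V_2$ and $V_3\cup V_4$ also form a 2-regular graph; call its components *cross cycles*.

Each vertex of $V_1$ lies on exactly one cycle of each kind. By (C), each cycle of either kind contains at least two vertices of $V_1$. Any $j$ cycles therefore cover at least $j$ vertices of $V_1$. By Hall's theorem, all these cycles have distinct representatives in $V_1$. Let $R_\triangle$ and $R_\times$ be the disjoint sets of representatives of the triangular and cross cycles.

Deleting $R_\triangle$ cuts the triangular cycles into paths. Choose signs $b_v$ on these paths so that $b_vb_w=\sigma(vw)$ on their edges. These edges include all edges between $V_3$ and $V_4$, and all cross edges at $R_\times$. Choose also signs $a_v$ on $V_1\cup V_2$ so that $a_va_w=\sigma(vw)$ on the matching between $V_1$ and $V_2$. Set
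$$\theta_v=(a_v,t_v)\quad(v\in V_1\cup V_2),\qquad\theta_w=(t_w,b_w)\quad(w\in V_3\cup V_4),$$
where the numbers $t$ are chosen as follows.

On $R_\times$, put $t_v=b_v$. Deleting $R_\times$ cuts the cross cycles into paths. Along each path, solve successively
$$a_vt_w+b_wt_v=\sigma(vw),$$
which involves one new unknown per edge. Then multiply all the $t$ outside $R_\times$ by a common positive constant, so that they lie in $(-1,1)$.

We check the four kinds of edges.

- On a cross edge avoiding $R_\times$, the inner product $a_vt_w+b_wt_v$ has sign $\sigma(vw)$ by construction.
- On a cross edge with $v\in R_\times$, it equals $\sigma(vw)+a_vt_w$, and $|t_w|<1$.
- Between $V_1$ and $V_2$, it equals $\sigma(vw)+t_vt_w$, and $|t_vt_w|<1$.
- Between $V_3$ and $V_4$, the same formula and bound hold.

**• Item 2.** Add the classes $V_5,\dots,V_k$ one at a time, each with one new coordinate. Every vertex of the new class receives the new basis vector. Every earlier vertex $v$ has exactly one neighbor $w$ in the new class, and receives the new coordinate $\varepsilon\sigma(vw)$. This represents the new edges. For small $\varepsilon>0$, it preserves the earlier strict inequalities. ∎

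### A.2 Proof of Theorem 1

The lower bound is Proposition 1. For $k=3$ the value is one, attained by three copies of the uniform law on a segment. Assume $k\ge4$.

**• Step 1. The first lift.** Let $G_0=K_k$. Give the edge $\{2,4\}$ the sign $+1$, and all other edges the sign $-1$. The cycles $134$ and $1324$ are negative, so the resulting 2-lift $G_1$ satisfies (C). On the first four vertices, this signing is represented by planar unit vectors $\theta_1$, $\theta_3$ and $\theta_2=\theta_4$ at mutual angles of $120^\circ$. By Lemma 3, it is represented in $\mathbb R^{k-2}$.

The signed adjacency matrix is $I-J+2(e_2e_4^\top+e_4e_2^\top)$, where $J$ is the all-ones matrix. Its largest eigenvalue is at most $3$, which is less than $2\sqrt{k-2}$ for $k\ge5$. For $k=4$ its eigenvalues are $\pm1$ and $\pm\sqrt5$, and $\sqrt5<2\sqrt2$.

**• Step 2. The tower.** For $n\ge1$, let $G_{n+1}$ be the 2-lift of $G_n$ given by Fact 1. The eigenvalues of $G_0$ are $k-1$ and $-1$. By induction, all eigenvalues of $G_n$ on functions with zero sum are at most $2\sqrt{k-2}$.

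Every $G_n$ with $n\ge1$ satisfies (C). Lemmas 2 and 3 thus realize all the $G_n$ successively in $\mathbb R^{k-2}\subset\mathbb R^d$. At level $n$, choose a radius $r_n\le2^{-n}$ as in the proof of Lemma 1. Then choose the next $\varepsilon$ and $r_{n+1}$ so small that each ball of level $n$ contains the two balls above it at level $n+1$.

**• Step 3. The limit.** Let $\mathcal X_s$ be the intersection over $n$ of the unions of the level-$n$ balls of class $s$. It is a Cantor set. Its points correspond to the sequences $(v_n)$ in which $v_n$ is a class-$s$ vertex of $G_n$ and $v_{n+1}$ lies above $v_n$. Let $\mu_s$ be the atomless law on $\mathcal X_s$ that gives mass $2^{-n}$ to each of these level-$n$ balls.

Replacing each $v_n$ by its neighbor of class $s'$ defines a homeomorphism $T_{\langle s'|s\rangle}:\mathcal X_s\to\mathcal X_{s'}$. Lemma 1, applied at every level, shows that every optimal plan from $\mu_s$ to $\mu_{s'}$ is concentrated on its graph. The family is therefore admissible.

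On predictors that are constant on the balls of level $n$, the operator (2) is the adjacency matrix of $G_n$. The union of these spaces is dense in $L^2(m)$. Hence $\langle Ah,h\rangle\le2\sqrt{k-2}\,\|h\|^2$ for every centered $h$, which is the required upper bound. ∎

### A.3 Adding groups

**Lemma 4.** *Let an admissible family of $l\ge2$ laws have maximal counterfactual correlation $\rho$. For $k\ge l$, form $k$ groups by repeating each law $\lfloor k/l\rfloor$ or $\lceil k/l\rceil$ times. The new family is admissible, and its maximal counterfactual correlation $\rho'$ satisfies:*

1. $1+(k-1)\rho'\le\lceil k/l\rceil\,\big(1+(l-1)\rho\big)$;
2. $1-\rho'\ge(1-\rho)/8$ *if $l=4$.*

*Proof.* The unique optimal plan between equal laws is the identity, so the family is admissible. Note that $0\le\rho\le1$. Let $I_a$ be the set of groups carrying the $a$-th law, and let $n_a=|I_a|$. Norms and inner products are those of the relevant $L^2(\mu_s)$.

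**• Item 1.** For a centered $h$, put $H_a=\sum_{s\in I_a}h_s$. Then $H$ is centered for the original family, so
$$\sum_{s,s'}\langle h_s,h_{s'}\circ T_{\langle s'|s\rangle}\rangle=\sum_{a,b}\langle H_a,H_b\circ T_{\langle b|a\rangle}\rangle\le\big(1+(l-1)\rho\big)\sum_a\|H_a\|^2 .$$
The left side equals $(1+(k-1)\operatorname{Corr}(h))\sum_s\|h_s\|^2$. By Cauchy–Schwarz, $\sum_a\|H_a\|^2\le\lceil k/l\rceil\sum_s\|h_s\|^2$.

**• Item 2.** Put $q=\lfloor k/4\rfloor$, so that $q\le n_a\le2q$ and $q\ge k/8$. Let $\bar h_a$ be the average of the $h_s$ over $I_a$, and let $t$ be the mean of $\bar h$ in the original family. We use the variance identity within each $I_a$, and Jensen's inequality followed by (1) between different $I_a$. This gives
$$\begin{aligned}\sum_{s\ne s'}\|h_s-h_{s'}\circ T_{\langle s'|s\rangle}\|^2&\ge2q\sum_a\sum_{s\in I_a}\|h_s-\bar h_a\|^2+6q^2(1-\rho)\sum_a\|\bar h_a-t\|^2\\&\ge2q(1-\rho)\sum_s\|h_s-t\|^2 .\end{aligned}$$
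The last sum is at least $k\operatorname{Var}(h)$. By (1), $1-\rho'\ge q(1-\rho)/(k-1)$. ∎

### A.4 Proof of Theorem 2

By Lemma 4, it suffices to treat $k=4$. Write $Q=[0,1]^d$.

**• Step 1. Factoring a shear.** Fix $i\ne j$. We construct sets $Q=Q_0,Q_1,\dots,Q_9=Q$, each a union of at most two polytopes of total volume one, such that the optimal maps between the successive uniform laws compose to $E_{ij}$ almost everywhere. All these maps fix the other coordinates, so we work in the plane $(x,y)=(x_i,x_j)$.

First,
$$\begin{pmatrix}1&1\\0&1\end{pmatrix}=\begin{pmatrix}2&1/2\\0&1/2\end{pmatrix}\begin{pmatrix}1/2&0\\0&2\end{pmatrix}.$$
The left factor has the form $PLP^{-1}=(PP^\top)(P^{-\top}LP^{-1})$, with $L=\operatorname{diag}(2,1/2)$ and $\det P=1$. The linear shear is thus a product of three symmetric positive definite matrices of determinant one. Each is the gradient of a convex function, which gives the first three steps.

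Let $\Delta^-=\{0\le y\le x\le1\}$ and $\Delta^+=\{0\le x\le y\le1\}$. The sheared square is $\Delta^-\cup(\Delta^++p)$ with $p=(1,0)$. It remains to bring $p$ to $(0,0)$.

Suppose that $\langle a,\cdot\rangle\le b$ on $\Delta^-$ and $\langle a,\cdot\rangle\ge b$ on $\Delta^++p$. Then the gradient of the convex function $z\mapsto|z|^2/2+(\langle a,z\rangle-b)_+$ fixes $\Delta^-$ and translates $\Delta^++p$ by $a$. This move is optimal, and so is its inverse. The following moves of $p$ are of this type, with the separating line written above each arrow:
$$(1,0)\xrightarrow{x=1}(2,0)\xrightarrow{x+y=2}(3,1)\xrightarrow{y=1}(3,7),$$
$$(0,0)\xrightarrow{y=x}(-1,1)\xrightarrow{y=1}(-1,3)\xrightarrow{x+y=2}(3,7).$$
The first row, followed by the second row in reverse, gives the remaining six steps.

**• Step 2. A lift with room for these chains.** For powers of two $N_1,N_2$, define a lift $G(N_1,N_2)$ of $K_4$. Its vertices are $(z,s)$ with $z\in\mathbb Z/N_1\times\mathbb Z/N_2$. For each $z$, the vertices $(z,1),(z,2),(z,3),(z,4)$ form a 4-cycle in this order, called a *cell*. The other edges are
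$$(z,1)\sim(z+e_1,3),\qquad(z,2)\sim(z+e_2,4).$$

We have $G(1,1)=K_4$, and doubling $N_1$ or $N_2$ is a 2-lift. The lift $G(2,1)$ comes from the signing that is negative only on $\{1,3\}$. This signing is represented by unit vectors at angles $-60^\circ,0^\circ,60^\circ,0^\circ$, and $G(2,1)$ satisfies (C). By Lemmas 2 and 3, $G:=G(N,N)$ has a realization $(x_v)$ in $\mathbb R^2\subset\mathbb R^d$ for every power of two $N\ge2$.

Fix such an $N\ge4d(d-1)$. In one row of cells, reserve a block of three consecutive cells for each ordered pair $i\ne j$, leaving at least one cell between blocks. Call a vertex *free* if its cell is not reserved. Both $G$ and the subgraph of free vertices are connected.

Through each block runs a path with nine interior vertices and free endpoints. It visits the classes $3,2,1$ in each of the three cells. Assign to its interior vertices the sets $Q_1,\dots,Q_9$ of Step 1 for the pair $(i,j)$. Assign $Q$ to all other vertices of $G$. Write $Q_v$ for the set assigned to $v$, and let $\mu_s$ be uniform on
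$$\bigcup_{v\in V_s}(x_v+\varepsilon Q_v).$$

For small $\varepsilon$, Lemma 1 applies. In the rescaled coordinates, optimal transport acts along each edge $vw$ as the optimal map $T_{vw}:Q_v\to Q_w$. This map preserves Lebesgue measure and is invertible almost everywhere. It is the identity between free vertices. Along the path of the block $(i,j)$, these maps compose to $E_{ij}$.

**• Step 3. The spectral gap.** Given a predictor $h$, put $h_v(z)=h(x_v+\varepsilon z,s)$ for $v\in V_s$ and $z\in Q_v$. Below, $C$ denotes constants that depend only on $d$. Set $e=\mathcal P_\Pi(h)^{1/2}$. Every edge satisfies $\|h_v-h_w\circ T_{vw}\|\le Ce$.

Fix a free vertex $o$ and let $f=h_o$. The triangle inequality along free paths gives $\|h_v-f\|\le Ce$ at every free vertex. Along the path of the block $(i,j)$, it then gives $\|f-f\circ E_{ij}\|\le Ce$. By Fact 3, $\|f-t\|\le Ce$ for the constant $t=\int f$.

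Since $G$ is connected and all the $T_{vw}$ preserve measure, $\|h_v-t\|\le Ce$ at every vertex. Hence $\operatorname{Var}(h)\le C\,\mathcal P_\Pi(h)$, and (1) concludes the proof. ∎

### A.5 Proof of Theorem 3

**• Step 1. The upper bound and the dependence on $k$.** The case $k=2$ is trivial, since $\rho_{2,d}=1$. If $3\le k\le d+2$, the upper bound follows from Theorem 1. If $k>d+2$, apply Lemma 4 to the extremal family with $l=d+2$. Since $\lceil k/l\rceil\le2(k-1)/l$, we get
$$\rho_{k,d}\le\frac{2(1+2\sqrt d)}{d+2}\le\frac6{\sqrt d}.$$
The lower bound $c/\sqrt k$ is Proposition 1.

Now fix an admissible family and put $\Lambda=(1+(k-1)\rho(\Pi))/k$. Proposition 1 gives $\rho(\Pi)\ge1/k$, so $0<\Lambda\le2\rho(\Pi)$. It remains to bound $\Lambda$ from below.

Write $\operatorname{Av}$ for the average over all $k^2$ pairs $(s,s')$, including equal ones. By the definition of $\rho(\Pi)$, every predictor satisfies
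$$\operatorname{Av}\int h_s(x)h_{s'}(y)\,d\pi_{\langle s'|s\rangle}\le\Lambda\operatorname{Var}(h)+(\mathbb Eh)^2 .\tag{3}$$

**• Step 2. Normalization.** Let $\psi(x)=x/\max(1,|x|)$ and fix $\delta\in(0,1)$. We claim that each $\mu_s$ can be translated and dilated so that
$$\int\psi\,d\mu_s=0,\qquad\int|\psi|^2\,d\mu_s=\delta.\tag{4}$$
These operations do not change $\rho(\Pi)$.

Let $\phi(z)=|z|^2/2$ for $|z|\le1$, and $\phi(z)=|z|-1/2$ otherwise. Consider
$$F(b,R)=\int R\,\phi\Big(\frac{x-b}R\Big)d\mu_s(x)+\frac{\delta R}2,\qquad b\in\mathbb R^d,\ R>0.$$
This function extends continuously to $R=0$. It is bounded below both by $\delta R/2$ and by $\int|x-b|\,d\mu_s-R/2$, so it attains its minimum. Its derivatives are
$$\nabla_bF=-\int\psi\Big(\frac{x-b}R\Big)d\mu_s,\qquad\partial_RF=\frac\delta2-\frac12\int\Big|\psi\Big(\frac{x-b}R\Big)\Big|^2d\mu_s .$$
Since $\mu_s$ is atomless, $\partial_RF\to(\delta-1)/2<0$ as $R\to0$. The minimum therefore has $R>0$, and the vanishing of the derivatives gives (4).

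Put $p_s=\mu_s(|x|>1)$, so that $p_s\le\delta$. Let $\bar p$ be the average of the $p_s$, and set $\ell=1+\log(1/\delta)$.

**• Step 3. Correlation of the clipped features.** We prove that
$$\frac1{8d\ell}\le\Lambda+\frac{8\bar p}\delta.\tag{5}$$

We first build competing couplings. Let $Z=\min(1,\sqrt{\delta/V})$ with $V$ uniform on $[0,1]$, so that $\mathbb EZ^2=\delta\ell$. Let $\xi$ be independent and uniform on $\{\pm1\}^d$. The vector $W=Z\xi$ satisfies $\mathbb E|W|^2=d\delta\ell$.

By Markov's inequality and (4), we can couple $X\sim\mu_s$ with $Z$, independently of $\xi$, so that $|\psi(X)|\le Z$. Let $\omega\in\{\pm1\}$ be the sign of $\langle\xi,\psi(X)\rangle$, and let $X^*\sim\mu_s$ be independent of everything else. Using an independent fair coin, output either $(X,\omega Z\xi)$ or $(X^*,-\omega Z\xi)$. This is a coupling $(X_s,W)$ of $\mu_s$ with the law of $W$. Since $\psi(X^*)$ is centered, Khintchine's inequality [22] gives
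$$\mathbb E\langle\psi(X_s),W\rangle=\tfrac12\,\mathbb E\big[Z\,|\langle\xi,\psi(X)\rangle|\big]\ge\frac{\delta}{2\sqrt2}.$$

Let $\kappa_{ss'}$ be the coupling of $\mu_s$ and $\mu_{s'}$ obtained by drawing its two components independently given $W$. Put $g_s=\mathbb E[\psi(X_s)\mid W]$, and let $\bar g$ be the average of the $g_s$. Then
$$\operatorname{Av}\int\langle\psi(x),\psi(y)\rangle\,d\kappa_{ss'}=\mathbb E|\bar g|^2\ge\frac{(\mathbb E\langle\bar g,W\rangle)^2}{\mathbb E|W|^2}\ge\frac{\delta}{8d\ell}.\tag{6}$$

We now compare $\kappa=\kappa_{ss'}$ with $\pi=\pi_{\langle s'|s\rangle}$. Let $\pi_0$ be the restriction of $\pi$ to $\{|x|\le1,|y|\le1\}$. Its mass is $1-e$ for some $e\le p_s+p_{s'}$. Its marginals are $a\mu_s$ and $b\mu_{s'}$, for functions $a,b$ with values in $[0,1]$.

The measure $a(x)b(y)\,d\kappa$ is at most $\kappa$, and its marginals are dominated by those of $\pi_0$. Its mass is at least $1-2e$, because $ab\ge a+b-1$. Adding a measure of mass at most $e$ completes it to a measure $\kappa_0$ with the same marginals as $\pi_0$.

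The plan $\pi_0$ is optimal, $\psi$ is the identity on the unit ball, and $|\psi|\le1$ everywhere. Therefore
$$\int\langle\psi(x),\psi(y)\rangle\,d\pi\ge\int\langle x,y\rangle\,d\kappa_0-e\ge\int\langle\psi(x),\psi(y)\rangle\,d\kappa-4e .$$
By (6), the average of the left side is at least $\delta/(8d\ell)-8\bar p$. By (3) and (4), applied to each coordinate of $\psi$, it is at most $\Lambda\delta$. This proves (5).

**• Step 4. Correlation of the outliers.** We prove that
$$(\bar p/\delta)^2\le32d\,(\Lambda+256d^2\delta).\tag{7}$$

Let $(x,y)$ and $(x',y')$ lie in the support of $\pi_{\langle s'|s\rangle}$, with $|x|>1$ and $|y'|>1$. Put $t=\langle\psi(x),\psi(y')\rangle\in[-1,1]$. Dividing the monotonicity inequality $\langle x-x',y-y'\rangle\ge0$ by $|x||y'|$ gives
$$t\le|y|+|x'|+|y||x'| .$$
It follows that $t\le2(|\psi(y)|+|\psi(x')|)$, this being trivial if $|y|>1$ or $|x'|>1$. Set $\eta=1/(16d)$ and $u=(|\psi|-\eta)_+$. Since $t+t^2\le2t_+$,
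$$t+t^2\le\frac1{2d}+4u(y)+4u(x').\tag{8}$$

Integrate (8) against $\pi_{\langle s'|s\rangle}\otimes\pi_{\langle s'|s\rangle}$ on $\{|x|>1,|y'|>1\}$, and average over $(s,s')$. Let $\alpha$ be the image under $\psi$ of the restriction of $\frac1k\sum_s\mu_s$ to $\{|x|>1\}$. It is a measure of mass $\bar p$ on the unit sphere. The left side becomes
$$\Big|\int z\,d\alpha\Big|^2+\Big\|\int zz^\top d\alpha\Big\|_{\mathrm{HS}}^2\ge\frac{\bar p^{\,2}}d,$$
because the matrix has trace $\bar p$. On the right side, use $p_s\le\delta$ and $1_{\{|x|>1\}}\le2u(x)$. We obtain
$$\frac{\bar p^{\,2}}d\le\frac{\bar p^{\,2}}{2d}+16\,\delta\operatorname{Av}\int u(x)u(y)\,d\pi_{\langle s'|s\rangle}.$$
Finally, $u\le|\psi|$ and $u\le|\psi|^2/\eta$. By (3) and (4), the last average is at most $\Lambda\delta+(\delta/\eta)^2$. This proves (7).

**• Step 5. Conclusion.** Insert (7) into (5) and use $\Lambda\le\sqrt\Lambda$. For a universal constant $c_1>0$,
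$$\Lambda+256d^2\delta\ge\frac{c_1}{d^3\ell^2}.$$
Take $\delta=(C_1d)^{-6}$, so that $\ell=1+6\log(C_1d)$. If the universal constant $C_1$ is large enough, then $256d^2\delta$ is at most half of the right side for every $d\ge1$. Hence $\rho(\Pi)\ge\Lambda/2\ge c\,d^{-3}\log^{-2}(2d)$. ∎

## Appendix B. Proofs of Section 5

**Proof of Proposition 2.** Write $\gamma=\gamma(\Pi)$.

**• Item 1.** Let $a$ and $b$ be the standard deviations of $h(X,S)$ and $Y$. By Cauchy–Schwarz and (1),
$$\mathcal R_\Pi(h)\ge(a-b)^2+\lambda\gamma a^2\ge\frac{\lambda\gamma}{1+\lambda\gamma}\,b^2 .$$
Conversely, take centered predictors $g_n$ of unit variance with $\mathcal P_\Pi(g_n)\to\gamma$. For $Y=g_n(X,S)$ and $h=g_n/(1+\lambda\gamma)$, the risk tends to $\lambda\gamma/(1+\lambda\gamma)$.

**• Item 2.** For such a predictor, the probability equals $\mathcal P_\Pi(h)/(k-1)$ and the variance equals $p(1-p)$. The claim follows from (1).

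**• Item 3.** Each $\mu_s$ is atomless. By the isomorphism theorem for standard probability spaces [13], there is a measurable map $f_s$ that is injective on a subset of $[0,1]$ of full measure, has a measurable inverse, and pushes the uniform law to $\mu_s$. Let $U$ be uniform on $[0,1]$ and independent of $U_S$, which is uniform on the groups. The equations $S=U_S$ and $X=f_S(U)$ satisfy (A), (RE) and (I). The predictor $h(x,s)=f_s^{-1}(x)$ equals $U$ under every intervention on $S$. It is therefore counterfactually fair, and it recovers the target $Y=U$. ∎
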